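# Optimal Geometric Bounds and Disagreement Coefficients for S-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the geometric estimates that Balcan and Zhang proved for isotropic $s$-concave distributions on $\mathbb R^n$ with $s\ge-1/(2n+3)$. The exact range of their theorem is $s>-1/(n+2)$. Throughout this range we find the optimal order of the disagreement, band and variance bounds, and for $s\ge-1/(n+3)$ we also obtain optimal margin and tail bounds. In a suitable affine position, dimension-free estimates hold for every $s>-1/n$. Finally, for $n\ge3$ we show that the worst-case disagreement coefficient of homogeneous halfspaces over symmetric $s$-concave distributions is, up to absolute constants,
$$\min\Big\{\frac1\epsilon,\ \sqrt n+\log\frac1{1+ns}\Big\}\qquad\text{for all } -\frac1n\le s\le0 .$$
The best previous bound covering all $s>-1/n$ was $O_{n,s}(\log(1/\epsilon))$.

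## 1 Introduction

Many guarantees for learning halfspaces depend on the data distribution only through a few quantities: the mass of a wedge, the mass of a band, the variance inside a band, and the tail. Balcan and Zhang [4, Theorem 1] bounded these for isotropic $s$-concave distributions with $-1/(2n+3)\le s\le0$. We ask how far such bounds extend and what their correct size is.

**How heavy may the tails be?** Throughout, we write
$$s=-\frac1{n+\alpha}.$$
The number $\alpha$ is the tail exponent: all moments of order below $\alpha$ are finite, and $\alpha=\infty$ is the log-concave case. The range of [4] is $\alpha\ge n+3$, so it covers a $t$-distribution only if the degrees of freedom exceed the dimension. Our bounds cover every $\alpha>0$.

### 1.1 Our Contributions

**Structural Results.** Let $\Delta(u,v)=\{x:(u\cdot x)(v\cdot x)<0\}$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise.

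**Theorem 1 (Isotropic Position).** *Let $n\ge2$ and $-1/(n+2)<s\le0$, that is, $\alpha>2$. Put*
$$\Lambda=\frac{\alpha}{\alpha-2}=\frac{1+ns}{1+(n+2)s}.$$
*For every isotropic $s$-concave distribution on $\mathbb R^n$ and all unit vectors $u,v$ at angle $\theta$:*

1. *(Marginals) Every marginal on $\mathbb R^d$ is isotropic and $(-1/(d+\alpha))$-concave.*
2. *(Disagreement) $c\Lambda^{-1/3}\theta\le\Pr[\Delta(u,v)]\le C\Lambda^{1/3}\theta$.*
3. *(Band) $c\min\{t,1\}\le\Pr[|u\cdot x|\le t]\le C\Lambda^{1/2}t$ for all $t>0$.*
4. *(Outside the Margin) $\Pr[x\in\Delta(u,v),\ |v\cdot x|\ge K\theta]\le C\Lambda^{1/3}(1+cK/\alpha)^{-\alpha}\theta$ for all $K\ge0$.*
5. *(Variance) $\mathbb E[(a\cdot x)^2\mid|u\cdot x|\le t]\le C(\|a-u\|^2+t^2)$ for all $a$ and all $t>0$.*
6. *(Tail) $\Pr[\|x\|>t\sqrt n]\le(1+ct\min\{1,\sqrt n/\alpha\})^{-\alpha}$ for all $t\ge C$.*

Up to the values of $c$ and $C$, items 2, 3 and 5 are optimal for all $\alpha>2$, and items 4 and 6 are optimal for all $\alpha\ge3$. The range of $s$ cannot be enlarged (Theorem 7). Item 1 is classical and is listed to keep the numbering of [4].

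The obstruction at $\alpha=2$ comes from normalizing by the covariance, and another normalization avoids it. The *depth* of a point is the least mass of a closed halfspace containing it. We write $\Theta_{w^*,\mathcal D}(\epsilon)$ for the disagreement coefficient (Section 3).

**Theorem 2 (All Tail Exponents).** *Let $n\ge2$ and $-1/n<s\le0$. Let $\mathcal D$ be $s$-concave, with the origin at depth at least $\delta>0$. The following hold with constants depending only on $\min\{\alpha,1\}$ and $\delta$.*

*(a) After an invertible linear map, items 2, 3, 4 and 6 hold with $\Lambda$ replaced by $1$, and $\mathbb E[|a\cdot x|\mid|u\cdot x|\le t]\le C(\|a-u\|+t)$ for $0<t\le1$.*

*(b) $\Theta_{w^*,\mathcal D}(\epsilon)\le C\sqrt n$ for all $w^*$ and $\epsilon$.*

*One may take $\delta=1/2$ if $\mathcal D$ is symmetric, and $\delta=(1-1/\alpha)^\alpha$ if $\alpha>1$ and the mean is zero. Every $\mathcal D$ has a translate with $\delta=c\min\{\alpha,1\}$, where $c$ is absolute.*

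**Disagreement Based Active Learning.** Under symmetry, $f(x)=f(-x)$, we determine the dependence on all three parameters.

**Theorem 3 (Disagreement Coefficient).** *For $n\ge3$, $-1/n\le s\le0$ and $0<\epsilon\le1$,*
$$\sup_{\mathcal D,w^*}\Theta_{w^*,\mathcal D}(\epsilon)\asymp\min\Big\{\frac1\epsilon,\ \sqrt n+\log\frac1{1+ns}\Big\}$$
*up to absolute constants. The supremum is over symmetric $s$-concave distributions on $\mathbb R^n$, and may be restricted to isotropic ones.*

Thus the Gaussian order $\sqrt n$ persists, uniformly in $\epsilon$, exactly as long as $1+ns\ge e^{-O(\sqrt n)}$.

| | Prior work | This paper |
|---|---|---|
| Range of the structural bounds | $s\ge-1/(2n+3)$ [4] | $s>-1/(n+2)$ if isotropic; $s>-1/n$ after repositioning |
| Coefficient in the band upper bound | $2\Lambda$ [4] | $\asymp\Lambda^{1/2}$ |
| $\Theta$, isotropic log-concave | $O(\sqrt n\log\frac1\epsilon)$ [3] | $O(\sqrt n)$ |
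| $\Theta$, isotropic, $s>-1/(n+1)$ | $O_{n,s}(\log\frac1\epsilon)$ [17] | $O_\alpha(\sqrt n)$, with an absolute constant for $\alpha\ge2$ |
| $\Theta$, symmetric, $s>-1/n$ | $O_{n,s}(\log\frac1\epsilon)$ [17] | exact order in $n,s,\epsilon$ |

### 1.2 Our Techniques

**Normal Form.** We normalize a planar marginal by a level set of its density, which gives two-sided density bounds without using moments. The covariance in this normalization has axis ratio $O(\Lambda^{1/3})$, and this yields Theorem 1.

**Gaussian Smoothing.** Each point of a disagreement region lies in a random wedge with constant probability. So wedge estimates control the whole region. We never truncate $\|x\|$, which is the step that makes the bounds of [3, 4] depend on $\epsilon$.

**A Short Chain of Log-Concave Functions.** For Theorem 3 we compare $\mathcal D$ with a sum of $k=O(\log(2+1/\alpha))$ nearly nested log-concave functions. Treating them separately would give $k\sqrt n$. The slicing theorem shows that nearby members of the chain differ in few directions. A multiscale argument then shows that the common directions are paid for only once, which gives $k+\sqrt n$.

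## 2 Related Work

**Learning Halfspaces.** The disagreement coefficient is due to Hanneke [12], who found the order $\sqrt n$ for the uniform distribution on the sphere. Log-concave versions of items 2–5 appear in [2, 3, 15]. Diakonikolas et al. [10] use two-sided bounds on planar marginals, of the kind in our Lemma 4, as a general hypothesis for noise-tolerant learning.

**S-Concave Distributions.** After [4], the closest work is that of Sharma [17], who located the thresholds in $s$ with constants depending on $n$ and $s$. For isotropic distributions and $n\ge3$, the coefficient is $O_{n,s}(\log(1/\epsilon))$ exactly when $s>-1/(n+1)$, or when $s>-1/n$ under symmetry. For $s\le-1/n$ its worst case has order $1/\epsilon$. Those thresholds are Sharma's. So is the device, used in Theorem 8, of letting different ellipsoids govern successive radial scales.

**Convex Geometry.** The class was introduced by Borell [7]. Our log-concave lift is a version of the correspondence between measures and convex bodies due to Ball [5] and Bobkov [6]. Bobkov used it to obtain isotropy-like properties of heavy-tailed measures, and Lemma 5 is in the same spirit. Item 6 is a short consequence of a moment inequality of Adamczak et al. [1] and Borell's dilation argument. It doubles the exponent $\alpha/2$ of [1, Corollary 8], and at $\alpha=\infty$ it is Paouris' inequality [16].

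## 3 Preliminary

**Notations.** We write $\lesssim$ and $\asymp$ for inequalities up to constants, and $\theta(u,v)$ for the angle. For a target $w^*$ and a set $B$ of normals, let $\mathrm{DIS}(B)=\bigcup_{w\in B}\Delta(w,w^*)$. If $w^*\in B$, this is the usual disagreement region up to a null set. The disagreement coefficient is
$$\Theta_{w^*,\mathcal D}(\epsilon)=\sup_{r\ge\epsilon}\frac1r\,\mathcal D\big(\mathrm{DIS}\{w\ne0:\mathcal D(\Delta(w,w^*))\le r\}\big).$$
It is at most $1/\epsilon$ and is invariant under linear changes of variables.

### 3.1 Known Facts

Let $\mathcal C_n(\alpha)$ be the class of distributions on $\mathbb R^n$ with density $V^{-(n+\alpha)}$, where $V:\mathbb R^n\to(0,\infty]$ is convex. These are the $s$-concave distributions. The class grows as $\alpha$ decreases and contains all log-concave distributions. We assume $\alpha<\infty$ in the proofs, since the log-concave case follows by taking limits.

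**(F1)** [7, 8] Surjective linear maps send $\mathcal C_n(\alpha)$ into $\mathcal C_d(\alpha)$. For $\mathcal D\in\mathcal C_n(\alpha)$, sets $S,S'$ of positive mass and $\lambda\in[0,1]$,
$$\mathcal D(\lambda S+(1-\lambda)S')^{-1/\alpha}\le\lambda\mathcal D(S)^{-1/\alpha}+(1-\lambda)\mathcal D(S')^{-1/\alpha}.$$

**(F2)** [4, Lemma 8] For $\alpha>1$, the mean has depth at least $(1-1/\alpha)^\alpha$. This is at least $1/4$ for $\alpha\ge2$, and equals $1/e$ for $\alpha=\infty$.

**(F3)** [14, 15] An isotropic log-concave density $g$ in dimension at most three satisfies $c\mathbf 1_{\|x\|\le c}\le g(x)\le Ce^{-c\|x\|}$. Hence $\Pr[\Delta(u,v)]\asymp\theta(u,v)$ for isotropic log-concave distributions in any dimension.

**(F4)** [11] A log-concave density on $\mathbb R^d$ is everywhere at most $e^d$ times its value at its mean.

**(F5)** (The slicing theorem [13], in the functional form given by [5].) An even log-concave density $g$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $c^d\le g(0)\sqrt{\det\Sigma}\le C^d$.

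**(F6)** [1, Theorem 6] If the law of $X$ is in $\mathcal C_n(\alpha)$ and $1\le p\le\alpha/2$, then
$$(\mathbb E\|X\|^p)^{1/p}\lesssim\mathbb E\|X\|+\sup_{\|w\|=1}(\mathbb E|w\cdot X|^p)^{1/p}.$$

## 4 Structural Results: A Toolkit without Moments

### 4.1 Low-Dimensional Marginals

Our first tool gives density bounds that depend on neither the ambient dimension nor the covariance.

**Lemma 4 (Normal Form).** *Let $d\le3$, let the law of $X$ be in $\mathcal C_d(\alpha)$, and let the origin have depth at least $\delta$. For some invertible matrix $A$, the density $g$ of $AX$ satisfies*
$$c\mathbf 1_{\|x\|\le c}\le g(x)\le C(1+c\|x\|/\alpha)^{-\alpha-d},\tag{1}$$
*with constants depending only on $\min\{\alpha,1\}$ and $\delta$.*

### 4.2 High-Dimensional Case

The second tool provides one position that suits all marginals at once.

**Lemma 5 (Log-Concave Lift).** *Let $\mathcal D\in\mathcal C_n(\alpha)$ with $0<\alpha\le1$.*

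*(a) There is a log-concave random vector $(Y,T)\in\mathbb R^n\times(0,\infty)$ with $\mathbb ET=1$ and*
$$\mathcal D(S)=\mathbb E[T^{\alpha-1}\mathbf 1_S(Y/T)]\big/\mathbb E T^{\alpha-1}.$$
*Its density is even in $y$ if $\mathcal D$ is symmetric.*

*(b) Some point has depth at least $c\alpha$.*

*(c) After an invertible linear map, the median of $|w\cdot x|$ lies between two positive constants depending only on $\alpha$, for every unit vector $w$.*

Appendices A–C prove these lemmas and deduce Theorems 1 and 2(a).

## 5 Applications

### 5.1 Disagreement Based Active Learning

**Lemma 6 (Smoothing).** *Let $\|w^*\|=1$, and let $\nu$ be a measure with $\nu(\Delta(w,w^*))\le M\theta(w,w^*)$ for all $w\neq0$. Let $H_0,\dots,H_R$ be an orthogonal decomposition of $(w^*)^\perp$, with projections $P_r$ and dimensions $d_r$. Let $B$ consist of unit vectors $w$ with $\theta(w,w^*)\le1$ and $\|P_rw\|\le\rho_r$ for all $r$. Then*
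$$\nu(\mathrm{DIS}(B))\le CM\sum_r\rho_r\sqrt{d_r}.$$

*Proof.* Omit any zero subspaces and put $S=\sum_r\rho_r\sqrt{d_r}$. Let $G$ be a centered Gaussian vector with covariance $4S\sum_r\rho_rd_r^{-1/2}P_r$, so that $\mathbb E\|G\|^2=4S^2$. If $y\in\mathrm{DIS}(B)$, then $\cos1>1/2$ and Cauchy–Schwarz give
$$0<|w^*\cdot y|\le2\sum_r\rho_r\|P_ry\|\le(\mathbb E(G\cdot y)^2)^{1/2}.$$
Hence $y\in\Delta(w^*+G,w^*)$ with probability at least $1/7$. By Fubini and $\theta(w^*+G,w^*)\le\pi\|G\|$, we get $\nu(\mathrm{DIS}(B))\le14\pi MS$. ∎

By a change of variables, the lemma holds for any Euclidean norm on the normals.

Theorem 2(b) follows. In the position of Theorem 2(a), the hypotheses within distance $r$ of $w^*$ lie within angle $Cr$ of it. If $Cr\le1$, apply Lemma 6 with one subspace. Otherwise bound the mass by $1$. The upper bound in Theorem 3 is proved in Appendix D.

The agnostic learner of Dasgupta et al. [9] uses $\widetilde O(\Theta n(\log^2\frac1\epsilon+OPT^2/\epsilon^2))$ labels. We therefore obtain
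$$\widetilde O\Big(n^{3/2}\Big(\log^2\frac1\epsilon+\frac{OPT^2}{\epsilon^2}\Big)\Big)$$
for all mean-zero distributions with $\alpha\ge2$ and all symmetric ones with $\alpha\ge e^{-\sqrt n}$. The corresponding bound in [4] has an additional factor that grows like $\epsilon^{-1/\alpha}$.

### 5.2 Learning Intersections of Halfspaces

The analysis of Baum's algorithm in [4, 14] uses a lower bound on the depth of the origin, and the inequality $\mathcal D(-R)\le C\mathcal D(R)$ for intersections $R$ of three homogeneous halfspaces. This inequality holds under the hypotheses of Theorem 2, with $C$ depending only on $\min\{\alpha,1\}$ and $\delta$. Indeed, project onto the span of the normals and apply Lemma 4. The direction of $AX$ then has a density bounded above and below.

## 6 Lower Bounds

**Theorem 7.** *For every $n\ge2$, the bounds in items 2, 3 and 5 of Theorem 1 are optimal up to constants for all $\alpha>2$. Items 4 and 6 are optimal up to the values of $c,C$ for all $\alpha\ge3$. For $s\le-1/(n+2)$, both bounds in item 2 and the upper bound in item 3 fail with any positive finite coefficients depending only on $(s,n)$.*

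**Theorem 8.** *Let $n\ge3$, let $k\ge2$ be a power of two, and let $0<\alpha\le e^{-Ck}$. Some symmetric isotropic $\mathcal D\in\mathcal C_n(\alpha)$ and some $w^*$ satisfy $\Theta_{w^*,\mathcal D}(\epsilon)\ge c\min\{k,1/\epsilon\}$ for all $0<\epsilon\le1$.*

Both are proved in Appendix E.

For the Gaussian distribution, the disagreement region at radius $r\le1/2$ is $\{|x_1|<\sin(\pi r)\|x\|\}$, which has mass $\asymp\min\{1,r\sqrt n\}$. Also $1/(1+ns)=1+n/\alpha$, so
$$\sqrt n+\log\frac1{1+ns}\asymp\sqrt n+\log\Big(1+\frac1\alpha\Big).\tag{2}$$
The Gaussian and Theorem 8 therefore give the lower bound in Theorem 3. At $s=-1/n$ every $k$ is allowed. By Lemma 6, it follows that for $n\ge3$ Theorem 2(a) cannot be extended to $s=-1/n$, even with constants depending on $n$.

## 7 Conclusions

The structural theorem for isotropic $s$-concave distributions holds exactly for $\alpha>2$, and a change of position extends its dimension-free estimates to all $\alpha>0$. Under symmetry, heavy tails add only $\log(1/\alpha)$ to the disagreement coefficient. For mean-zero distributions without symmetry, we have not determined how fast the constant in Theorem 2(b) must grow as $\alpha\downarrow1$.

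## A Proof of Lemma 4

Write the density as $g=V^{-\beta}$ with $\beta=d+\alpha$, and put $\alpha_0=\min\{\alpha,1\}$.

First, $\inf V>0$, in any dimension. Otherwise, fix a set $\{V\le v\}$ of positive volume. For small $r$, convexity places a homothetic copy of it with ratio $r$ inside $\{V\le(1+v)r\}$. Then $\int g$ is at least a fixed multiple of $r^{-\alpha}$, which is impossible as $r\to0$.

Let $M=\sup g$. The convex set $\{g\ge M/4\}$ has positive finite volume. By John's theorem, after a linear map it contains an open unit ball and has diameter at most $6$. Keep the notation $g,V,M$ in this position, so that $M\le C$.

Choose $x_0$ with $g(x_0)\ge M/2$. At distance $7$ from $x_0$ we have $V\ge2^{1/\beta}V(x_0)$. Convexity along rays, together with $g\le M$, gives
$$g(x)\le C(1+c\|x-x_0\|/\beta)^{-\beta}\le C(1+\|x-x_0\|)^{-d-\alpha_0}.$$
The halfspace $\{x\cdot x_0\le0\}$ has mass at least $\delta$, so $\|x_0\|\le C$. Since $\beta\le C\alpha$, the upper bound in (1) follows.

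One-dimensional marginals now have bounded densities. So every $x$ with $\|x\|\le c$ has depth at least $\delta/2$. The convex set $\{g>g(x)\}$ misses an open halfspace with $x$ on its boundary. Therefore
$$\delta/2\le\int\min\{g(x),\,C(1+\|y\|)^{-d-\alpha_0}\}\,dy,$$
which forces $g(x)\ge c$. ∎

## B Proof of Lemma 5

(a) The perspective $tV(y/t)$ is convex on $\mathbb R^n\times(0,\infty)$. Substituting $y=tx$ gives, for $b>0$,
$$\iint t^{b-1}e^{-tV(y/t)}\mathbf 1_S(y/t)\,dy\,dt=\Gamma(n+b)\int_SV^{-n-b}.$$
For $b=1$ this is finite, because $\inf V>0$ and $\alpha\le1$. Let $(Y,T)$ have density proportional to $e^{-tV(y/t)}$, and multiply both coordinates by the same constant so that $\mathbb ET=1$. The case $b=\alpha$ is the claimed formula.

For the other parts, note that by (F3) a log-concave variable with second moment at least $1$ has density at most $C$ on $[-1/4,1/4]$. This applies to $T$. So every event $\mathcal E$ of probability at most $\eta$ satisfies
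$$\mathbb E[T^{\alpha-1}\mathbf 1_{\mathcal E}]\le\eta^\alpha+\mathbb E[T^{\alpha-1}\mathbf 1_{T\le\eta}]\le C\eta^\alpha/\alpha.\tag{3}$$
Together with Jensen's inequality, this gives $1\le\mathbb ET^{\alpha-1}\le C/\alpha$.

(b) Put $a=\mathbb EY$. The vector $Y-aT$ is centered and log-concave. For each $w$, the event $\{w\cdot(Y-aT)\ge0,\ T\le4\}$ has probability at least $1/e-1/4$, and $T^{\alpha-1}\ge1/4$ on it. Hence $a$ has depth at least $c\alpha$.

(c) Arrange $\mathbb EYY^\top=I$. For unit $w$, both $|w\cdot Y|$ and $T$ lie in $[\eta,1/\eta]$ outside an event of probability $C\eta$. By (3), for a small $\eta=\eta(\alpha)$, the median of $|w\cdot x|$ under $\mathcal D$ lies in $[\eta^2,\eta^{-2}]$. ∎

## C Proof of Theorems 1 and 2(a)

We begin with Theorem 1. Item 1 is (F1). Let $X$ be the projection onto a plane containing the vectors in question. Let $\xi=AX$ have the density $g$ of Lemma 4; its constants are absolute by (F2). Let $\sigma_1\ge\sigma_2$ be the singular values of $A$.

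**The shape of the covariance.** By isotropy,
$$AA^\top=\int_{S^1}\omega\omega^\top\psi(\omega)\,d\omega,\qquad\psi(\omega)=\int_0^\infty r^3g(r\omega)\,dr.$$
By (1),
$$c\le\psi\le\frac{C\alpha^4}{(\alpha+1)\alpha(\alpha-1)(\alpha-2)}\le C\Lambda.$$
Let $e$ be a unit eigenvector of $AA^\top$ for $\sigma_2^2$, and put $\eta=c\sigma_1^2/\Lambda$. The total mass of $\psi$ is at least $\sigma_1^2$, while the arcs $|\omega\cdot e|\le\eta$ carry at most $C\Lambda\eta\le\sigma_1^2/2$. Hence $\sigma_2^2\ge\eta^2\sigma_1^2/2\gtrsim\sigma_1^6/\Lambda^2$. We conclude that
$$c\le\sigma_2\le\sigma_1\le C\Lambda^{1/2},\qquad\sigma_1/\sigma_2\le C\Lambda^{1/3}.\tag{4}$$

**Items 2 and 4.** Let $f$ be the density of $X$. For a unit vector $\omega$ and $\omega'=A\omega/\|A\omega\|$,
$$\int_K^\infty rf(r\omega)\,dr=\frac{\sigma_1\sigma_2}{\|A\omega\|^2}\int_{K\|A\omega\|}^\infty rg(r\omega')\,dr.\tag{5}$$
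The prefactor lies between $\sigma_2/\sigma_1$ and $\sigma_1/\sigma_2$. For $K=0$ the last integral is $\asymp1$, which gives item 2.

For $y\ge0$ and $q=y/(1+y)$ we have
$$\alpha y(1+y)^{-\alpha-2}(1+y/2)^{\alpha+1}=\alpha q(1-q/2)^{\alpha+1}\le1.$$
Taking $y=cr/\alpha$ in (1) and integrating, we obtain
$$\int_K^\infty rg(r\omega')\,dr\le C(1+cK/\alpha)^{-\alpha}.\tag{6}$$
On $\Delta(u,v)$ we have $|v\cdot X|\le\theta\|X\|$. So the event in item 4 forces $\|X\|\ge K$, and (4)–(6) give the bound.

**Items 3 and 5.** In the coordinates $\xi$, the band is a centered strip of half-width $t'\in[\sigma_2t,\sigma_1t]$. By (1) its mass is $\asymp\min\{t',1\}$, which gives item 3.

If $t'\le1$, then $g(\xi)\le C(1+\|\xi\|)^{-4}$ shows that the integral of $\|\xi\|^2g$ over the strip is $O(t')$. Since $\|X\|\le C\|\xi\|$, the conditional mean of $\|X\|^2$ is $O(1)$. If $t'>1$, the same holds because the strip has mass at least $c$ and $\mathbb E\|X\|^2=2$. Item 5 follows from $|a\cdot X|\le t+\|a-u\|\|X\|$.

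**Item 6.** By (6) and $\|X\|\le C\|\xi\|$, every unit $w$ satisfies
$$\Pr[|w\cdot x|>t]\le C(1+ct/\alpha)^{-\alpha}.\tag{7}$$
Put $p=\min\{\alpha/2,\sqrt n\}$. Then (7) gives $(\mathbb E|w\cdot x|^p)^{1/p}\le Cp$ and $\mathbb E|w\cdot x|\le C$. Averaging over a standard Gaussian vector $G$ gives $\mathbb E\|x\|\asymp\mathbb E|G\cdot x|\lesssim\sqrt n$. By (F6) and Markov's inequality, there is $R=C\sqrt n$ such that $q(\tau)=\Pr[\|x\|>\tau R]$ satisfies $q(1)\le e^{-2p}$.

For $\tau\geq1$,
$$\tfrac2{\tau+1}\{\|x\|>\tau R\}+\tfrac{\tau-1}{\tau+1}\{\|x\|\le R\}\subseteq\{\|x\|>R\}.$$
Unless $q(\tau)=0$, (F1) therefore gives
$$q(\tau)^{-1/\alpha}\ge1+\frac{\tau+1}2\Big[\Big(\frac{1-q(1)}{q(1)}\Big)^{1/\alpha}-1\Big]\ge1+\frac{\tau p}{2\alpha}.$$
This is item 6.

**Theorem 2(a).** Constants may now depend on $\alpha_0=\min\{\alpha,1\}$ and $\delta$. Take the position of Lemma 5(c), applied with $\alpha_0$. For a planar marginal, both $|w\cdot X|$ and $|w\cdot AX|$ have median $\asymp\|w\|$. Hence $\sigma_1\asymp\sigma_2\asymp1$, and this replaces (4) in the proofs of items 2–4.

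The first-moment bound follows as item 5 did, using $g(\xi)\le C(1+\|\xi\|)^{-2-\alpha_0}$. The proof of item 6 is unchanged for $\alpha\ge2$. For $\alpha<2$, (7) gives
$$\Pr[\|x\|>R]\le4\Pr[|G\cdot x|>R]\le C(\sqrt n/R)^{\alpha_0},$$
so the last step of that proof applies with $p=1$. ∎

## D Proof of Theorem 3: Upper Bound

By (2) and the inclusion of the classes, it suffices to prove $\Theta\lesssim\sqrt n+\log(2/\alpha)$ for $0<\alpha\le1$. All constants in this appendix are absolute.

Let $h(y,t)$ be the density of the lift in Lemma 5. After a linear map, $Y$ is isotropic. On cones, $\mathcal D$ is proportional to the measure
$$\mu(S)=\int_0^\infty t^{\alpha-1}\int_Sh(y,t)\,dy\,dt.$$
Fix $w^*$ and $\epsilon>0$, and let $B=\{w\neq0:\mu(\Delta(w,w^*))\le\epsilon\}$. We must show that
$$\mu(\mathrm{DIS}(B))\lesssim\epsilon\,(\sqrt n+\log(2/\alpha)).$$

### D.1 Reduction to a Chain

By symmetry, $Y$ and $T$ are uncorrelated. Apply (F3) to a planar projection of $Y$ together with the standardized $T$. This gives
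$$\mu(\Delta(w,w^*))\ge\Pr[Y\in\Delta(w,w^*),\,T\le1]\gtrsim\theta(w,w^*).$$
So $B$ lies within angle $C\epsilon$ of $w^*$. The part of $\mu$ coming from $t>1/4$ is at most four times the law of $Y$. It therefore contributes $O(\epsilon\sqrt n)$, by Lemma 6 if $C\epsilon\le1$ and trivially otherwise.

A superscript $P$ denotes the marginal under a linear surjection $P:\mathbb R^n\to\mathbb R^d$. The density $h^P(y,t)$ is log-concave, is even in $y$, and has mean $(0,1)$. For $0<t\le t'\le1/2$, write $t'=(1-\gamma)t+\gamma$ with $0\le\gamma\le1/2$. By (F4),
$$h^P(y/2,t')\ge h^P((1-\gamma)y,t')\ge h^P(y,t)^{1-\gamma}h^P(0,1)^\gamma\ge e^{-d-1}h^P(y,t).\tag{8}$$

Put $t_{-1}=1/2$ and $t_0=1/4$. Define $t_1>\dots>t_k>0$ by
$$\int_{t_j}^{t_{j-1}}t^{\alpha-1}dt=2^j\int_{1/4}^{1/2}t^{\alpha-1}dt$$
for as long as possible, and set $t_{k+1}=0$. Then $k\le\log_2(4/\alpha)$. For $0\le j\le k$, define:

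- $F_j=h(\cdot,t_j)$, an even log-concave function of positive integral;
- $\mu_j$, the part of $\mu$ coming from $t\in(t_{j+1},t_j]$;
- $|w|_j$, the standard deviation of $w\cdot y$ under $F_j/\int F_j$, with associated distance $\mathrm{dist}_j$;
- $\theta_j(w)$, the angle between $w$ and $w^*$ in the Euclidean norm $|\cdot|_j$.

By (8) with $d=2$, every wedge $\Delta$ satisfies $\mu_j(\Delta)\lesssim2^j\int_\Delta F_j$ and $\sum_j2^j\int_\Delta F_j\lesssim\mu(\Delta)$. Put $\lambda_j=c\,2^j\epsilon^{-1}\int F_j$ with $c$ small. By (F3),
$$\mu_j(\Delta(w,w^*))\lesssim\epsilon\lambda_j\theta_j(w)\ \text{ for all }w,\qquad\sum_j\lambda_j\theta_j(w)\le1\ \text{ for }w\in B.\tag{9}$$
Taking $w=-w^*$ shows that $\mu_j(\mathbb R^n)\lesssim\epsilon\lambda_j$. So the indices with $\lambda_j<2$ contribute $O(\epsilon(k+1))$ in total.

Let $J$ be the set of the other indices, which we may assume is nonempty. For $j\in J$ and $w\in B$ we have $\theta_j(w)\le1/\lambda_j\le1/2$.

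### D.2 Comparing Members of the Chain

Let $a_j$ be the value at $0$ of the marginal of $F_j$ under $y\mapsto w^*\cdot y$. By (F3), $a_j\asymp\int F_j/|w^*|_j$. For $i\le j$, (8) gives $a_j\le e^2a_i$. Hence $\kappa_{ij}:=3+\log(a_i/a_j)\ge1$.

**Lemma 9.** *Let $i<j$.*

*(a) $|w|_j\lesssim\kappa_{ij}|w|_i$ for all $w$.*

*(b) There is a subspace $E\ni w^*$ of dimension $O(\kappa_{ij})$ such that $\mathrm{dist}_i(w,E')\asymp\mathrm{dist}_j(w,E')$ for all $w$ and all subspaces $E'\supseteq E$.*

*Proof.* An even log-concave function $G$ satisfies
$$G(y)\le\sqrt{G(0)G(y)}\le G(y/2).\tag{10}$$

(a) Take a $|\cdot|_i$-orthonormal basis of a plane containing $w^*$ and $w$, with first vector parallel to $w^*$. Let $G_i,G_j$ be the corresponding marginals of $F_i,F_j$, both divided by $\int F_i$. Then $G_i$ is an isotropic density, so $G_j(y)\le Ce^{-c\|y\|}$ by (8) and (F3).

The integral of $G_j$ over the line $y_1=0$ is $\asymp a_j/a_i$. By the first inequality in (10), it is also at most $C\sqrt{G_j(0)}$. Consequently
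$$\|y\|^2\sqrt{G_j(y)/G_j(0)}\le\|y\|^2\min\{1,Ce^{\kappa_{ij}-c\|y\|}\}\lesssim\kappa_{ij}^2.$$
The second inequality in (10) now gives $\|y\|^2G_j(y)\lesssim\kappa_{ij}^2G_j(y/2)$. Integrating proves (a).

(b) The two norms induce Euclidean norms on $\mathbb R^n/\mathbb Rw^*$. Choose a basis orthogonal for both. Take any $d\ge1$ basis vectors, and let $\varrho$ be the product of the ratios of their $j$-lengths to their $i$-lengths.

Let $P$ have as coordinates $w^*$ and representatives of these $d$ vectors. Let $G_i,G_j$ be the restrictions of $F_i^P,F_j^P$ to $\{y_1=0\}$. Their integrals are $a_i$ and $a_j$. The covariance determinant of the normalized $F_i^P$ is $|w^*|_i^2$ times the product of the squared $i$-lengths, and likewise for $j$. So (F5) gives
$$\frac{G_j(0)}{G_i(0)}=e^{O(d)}\frac{a_j}{a_i\varrho}.$$
By (8) at $y=0$, we get $\varrho\ge e^{-Cd}a_j/a_i$.

For the other direction, (8) gives $\int\sqrt{G_j}\le e^{Cd}\int\sqrt{G_i}$, and (10) gives $\int\sqrt G=e^{O(d)}\int G/\sqrt{G(0)}$. Together these yield $\varrho\le e^{Cd}a_i/a_j$.

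Thus $|\log\varrho|\le C_0d+\kappa_{ij}$ for every choice of basis vectors. It follows that at most $\kappa_{ij}$ of them have log-ratio above $C_0+1$, and at most $\kappa_{ij}$ have log-ratio below $-C_0-1$. Let $E$ be spanned by $w^*$ and representatives of these vectors. The claim holds for $E$, and passes to $E'$ by minimizing over translates. ∎

Let $o=\min J$, and call $j\in J$ *thin* if $a_j<4^{-k}a_o$. Scaling $w$ so that $|w|_o=|w^*|_o$, Lemma 9(a) gives
$$\theta_j(w)\le\pi\frac{|w-w^*|_j}{|w^*|_j}\lesssim\kappa_{oj}\,\theta_o(w)\frac{|w^*|_o}{|w^*|_j}.$$
So for thin $j$ and all $w$,
$$\lambda_j\theta_j(w)\lesssim2^k\frac{a_j}{a_o}\kappa_{oj}\,\lambda_o\theta_o(w)\lesssim(k+1)2^{-k}\lambda_o\theta_o(w).$$
Apply Lemma 6 in the norm $|\cdot|_o$ to the sum of the thin $\mu_j$, with $M=C\epsilon\lambda_o$ and $\rho_0=1/\lambda_o$. They contribute $O(\epsilon\sqrt n)$, and we remove them from $J$.

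Give each remaining index the *time*
$$u_j=j+\max\{\log(a_o/a_i):i\in J,\ i\le j\}\in[0,3k].$$
Successive times increase by at least $1$. For $i<j$ in $J$ we have $\kappa_{ij}\le5+u_j-u_i\le6(u_j-u_i)$.

Put $z_j(w)=\lambda_j/|w|_j$. For $w,w'\in B$, the vectors $w/|w|_i$ and $w'/|w'|_i$ are within $\theta_i(w)+\theta_i(w')$ of each other in $|\cdot|_i$. By Lemma 9(a), their $j$-norms differ by at most $C(u_j-u_i)(\theta_i(w)+\theta_i(w'))$. Multiply by $\lambda_i/(u_j-u_i)$, sum over $i$, and use (9):
$$\sum_{i\in J,\ i<j}\frac{\lambda_j}{u_j-u_i}\left|\frac{z_i(w)}{z_j(w)}-\frac{z_i(w')}{z_j(w')}\right|\le C.\tag{11}$$

### D.3 One Window

For $j\in I\subseteq J$, let
$$\pi_j(I)=\sup_{w\in B}\frac{z_j(w)}{\sum_{i\in I}z_i(w)}.$$
If one $w$ attained all the suprema, these shares would sum to $1$. The next lemma limits what is gained by choosing a different $w$ for each $j$.

**Lemma 10.** *If the times of $I$ lie in an interval of length $m$, and $1\le L\le m$, then*
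$$\sum_{j\in I}\min\{\lambda_j,L\pi_j(I)\}\lesssim\frac m{\log(2m/L)}.$$

*Proof.* Call the summands $x_j$. Put
$$Z(w)=\sum_{i\in I}z_i(w),\qquad Z_j(w)=\sum_{i\in I,\,i\le j}z_i(w),\qquad A_j=\frac{2m}L\inf_{w\in B}\frac{Z(w)}{Z_j(w)}\ge\frac{2m}L.$$
Fix $A\ge2$. Let $S=\{j\in I:A\le A_j<A^2\}$ and $\ell=\sum_{j\in S}x_j$. It suffices to prove $\ell\lesssim m/\log A$, since we can then sum over $A=(2m/L)^{2^b}$ for $b=0,1,\dots$. We may assume $\ell\ge m/\log A$.

For $j\in S$, choose $w_j\in B$ attaining at least half of $\pi_j(I)$. Then
$$x_j\le2L\frac{z_j(w_j)}{Z(w_j)}\le\frac{4m}A\frac{z_j(w_j)}{Z_j(w_j)}.$$
By (11) with $w'=w_j$, and since $x_j\le\lambda_j$, every $w\in B$ satisfies
$$\sum_{i\in I,\ i\le j}\frac{x_jz_i(w)/z_j(w)}{m/A+u_j-u_i}\le C\qquad(j\in S).\tag{12}$$

Now fix one $w\in B$ with $Z(w)\le A^2Z_{\min S}(w)$. Write $Z=Z(w)$ and $\eta_j=z_j(w)/x_j$. Then $\sum_Sx_j\eta_j\le Z$. The denominators in (12) are at most $2m$, so $\eta_j\ge cZ/(A^2m)$ for $j\in S$.

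Lay intervals of lengths $x_j$, $j\in S$, in order along $[0,\ell]$. Let $\eta(t)$ and $u(t)$ equal $\eta_j$ and $u_j$ on the interval of $j$. By (12),
$$\int_0^t\frac{\eta(t-r)/\eta(t)}{m/A+u(t)-u(t-r)}\,dr\le C\qquad(0\le t\le\ell).\tag{13}$$

Fix $r$ with $\ell/(4A)\le r\le\ell/(4\log A)$, so that $r\le\ell/2$, and let $t$ be uniform in $[r,\ell]$. By telescoping, the denominator in (13) has mean at most $m/A+2rm/\ell\le6rm/\ell$. Telescoping again, and using concavity of the logarithm on the first integral,
$$\mathbb E_t\log\frac{\eta(t)}{\eta(t-r)}=\frac1{\ell-r}\Big(\int_{\ell-r}^\ell\log\eta-\int_0^r\log\eta\Big)\le\frac r{\ell-r}\log\frac{CA^2m}r\le C.$$
The last step uses $m/r\le4A\log A$ and $r/(\ell-r)\le1/(2\log A)$.

By Jensen's inequality, the integrand in (13) therefore has mean at least $c\ell/(rm)$. Integrate (13) over $t$ and keep only these values of $r$:
$$C\ell\ge\int_{\ell/(4A)}^{\ell/(4\log A)}\frac\ell2\cdot\frac{c\ell}{rm}\,dr\gtrsim\frac{\ell^2}m\log A.$$
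Hence $\ell\lesssim m/\log A$. ∎

### D.4 Summing over Scales

Let $N=3k+\sqrt n+2$. Choose $m_1<\dots<m_R=N$ with $m_{r+1}=m_r^{6/5}$ and $2\le m_1<2^{6/5}$. For each $r$, cut $[0,N]$ into $\lceil N/m_r\rceil$ intervals of length at most $m_r$. This partitions $J$ by time into *windows*.

For each window $I$ of length at most $m=m_r$, there is a subspace $E(I)\ni w^*$ of dimension $O(m^{3/2})$ such that
$$\mathrm{dist}_i(\cdot,E')\asymp\mathrm{dist}_j(\cdot,E')\qquad\text{for all }i,j\in I\text{ and }E'\supseteq E(I).\tag{14}$$
To construct it, cut the window into $O(\sqrt m)$ pieces of length at most $\sqrt m$. Link each index to the first index of its piece, and link those first indices to $\min I$. There are $O(m)$ links with $\kappa\lesssim\sqrt m$ and $O(\sqrt m)$ links with $\kappa\lesssim m$. Let $E(I)$ be the sum of $\mathbb Rw^*$ and the subspaces that Lemma 9(b) assigns to the links. Any two indices are joined by at most four links, so (14) holds.

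Fix $j\in J$. Let $I_0=\{j\}$, and for $r\ge1$ let $I_r$ be the window of $j$ at scale $r$. Put
$$E_0=\mathbb Rw^*,\qquad E_r=E(I_1)+\dots+E(I_r),\qquad E_{R+1}=\mathbb R^n.$$
Then $\dim E_r\lesssim m_r^{3/2}$ for $1\le r\le R$. For $w\in B$ and $0\le r\le R$, (9) and (14) give
$$1\ge\sum_{i\in I_r}\lambda_i\sin\theta_i(w)\ge\sum_{i\in I_r}z_i(w)\,\mathrm{dist}_i(w,E_r)\gtrsim\frac{\lambda_j}{\pi_j(I_r)}\cdot\frac{\mathrm{dist}_j(w,E_r)}{|w|_j}.$$

Apply Lemma 6 to $\mu_j$ in the norm $|\cdot|_j$. Take $H_r$ to be the orthogonal complement of $E_r$ in $E_{r+1}$, with $\rho_r=C\pi_j(I_r)/\lambda_j$ and $M=C\epsilon\lambda_j$. We have $\dim H_0\lesssim1$ and $\sqrt{\dim H_r}\lesssim L_r$, where $L_r=m_r^{9/10}$ for $1\le r<R$ and $L_R=N$. Since also $\mu_j(\mathbb R^n)\lesssim\epsilon\lambda_j$,
$$\frac{\mu_j(\mathrm{DIS}(B))}\epsilon\lesssim1+\sum_{r=1}^R\min\{\lambda_j,L_r\pi_j(I_r)\}.$$

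Sum over $j\in J$ and apply Lemma 10 to each window. The total is at most a constant times
$$k+1+N+\sum_{r<R}\frac N{\log m_r}\lesssim N,$$
because $\log m_r$ grows geometrically. Adding the parts removed earlier gives $\mu(\mathrm{DIS}(B))\lesssim\epsilon(\sqrt n+k)$. ∎

## E Proof of Lower Bounds

**Adding dimensions.** A density proportional to $V(x)^{-d-\alpha}$ on $\mathbb R^d$ is a marginal of the density proportional to $(V(x)+\|x'\|)^{-n-\alpha}$ on $\mathbb R^n$, which lies in $\mathcal C_n(\alpha)$. Given $x$, the vector $x'$ is rotation invariant, with second moment proportional to $V(x)^2$ when $d+\alpha>2$. All examples below are symmetric and have $\mathbb EV^2<\infty$. So each isotropic example extends, after rescaling $x'$, to a symmetric isotropic example on $\mathbb R^n$.

### E.1 Proof of Theorem 7

**Item 2.** For $\alpha\ge3$ we have $\Lambda\le3$, and the Gaussian suffices. Let $2<\alpha<3$, put $\phi=\Lambda^{-1/3}$, and take
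$$V(x)=\max\{1,\ |x_1|,\ (|x_2|-1)/\phi\}.$$
The density $g\propto V^{-2-\alpha}$ is continuous and satisfies (1). For $r\ge1$, the set $\{V\le r\}$ is a rectangle with half-sides $r$ and $1+\phi r$. Integrating over level sets gives
$$\mathbb Ex_1^2\asymp\int_1^\infty r^{-\alpha}(1+\phi r)\,dr\asymp\Lambda^{2/3},\qquad\mathbb Ex_2^2\asymp\int_1^\infty r^{-2-\alpha}(1+\phi r)^3\,dr\asymp1.$$
Rescale the axes to make the distribution isotropic. By (5), the angular density is then $\asymp\Lambda^{-1/3}$ near the first axis and $\asymp\Lambda^{1/3}$ near the second. Thin wedges around the axes attain both bounds.

**Items 3–6.** The Gaussian attains item 5 and the lower bound of item 3. For the remaining bounds, let $X$ have density proportional to $(1+\|x\|)^{-d-\alpha}$ on $\mathbb R^d$. Then $\|X\|$ has the law of $\Gamma_d/\Gamma_\alpha$, a ratio of independent gamma variables. The vector $bX$ is isotropic for $b^2=(\alpha-1)(\alpha-2)/(d+1)$, and
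$$\Pr[\|bX\|>\rho]\ge(1+\rho/b)^{-\alpha}.$$

For $d=1$, the density of $bX$ at $0$ is $\alpha/(2b)\asymp\Lambda^{1/2}$. This matches the upper bound of item 3.

Now let $\alpha\ge3$. For $d=2$ and $\theta\le\pi/2$, half of the wedge satisfies $|v\cdot x|\ge\theta\|x\|/3$. So the probability in item 4 is at least $c\theta(1+CK/\alpha)^{-\alpha}$.

For item 6 and $t\ge1$, the choice $d=1$ gives the lower bound $(1+Ct\sqrt n/\alpha)^{-\alpha}$. The choice $d=n$ gives
$$\Pr[\Gamma_n\ge n]\cdot\Pr[\Gamma_\alpha<c\alpha/t]\ge(c/t)^\alpha.$$
The larger of the two matches item 6.

**The range.** For $s\le-1/(n+2)$, the class contains all these examples, and $\Lambda\to\infty$ as $\alpha\downarrow2$. ∎

### E.2 Proof of Theorem 8

**A Cantor set.** Let $k=2^b$, and let $\xi_1<\dots<\xi_k$ be the integers in $[0,3^b)$ whose ternary digits are all $0$ or $1$. For each $i$, exactly $2^l$ of the others have their highest digit differing from $\xi_i$ in position $l$, and these are at distance at least $3^l/2$ from $\xi_i$. Among consecutive pairs, $k/2^{l+1}$ have highest differing digit in position $l$, and their gap is at most $3^l$. Hence
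$$\sum_{j\ne i}\frac1{|\xi_i-\xi_j|}\le6,\qquad\sum_{j<k}\log(\xi_{j+1}-\xi_j)\le Ck.\tag{15}$$

**Nested ellipsoids.** Identify normals in $\mathbb R^3$ with polynomials of degree at most two. Let $\mathcal E_j$ be the ellipsoid with support function
$$|w|_j=\|(w(\xi_j),w'(\xi_j),w''(\xi_j))\|.$$
By Taylor's formula, $|\cdot|_j$ and $|\cdot|_{j+1}$ agree within a factor $\gamma_j=C(\xi_{j+1}-\xi_j)^2$. So the ellipsoids $K_j=\mathcal E_j/(\gamma_1\cdots\gamma_{j-1})$ satisfy
$$K_1\supseteq\dots\supseteq K_k\supseteq K_1/Q,\qquad Q=\prod_j\gamma_j^2\le e^{Ck}.$$

Let $\nu$ be the equal mixture of the uniform distributions on the $K_j$. Take $w^*=1$ and $w_i(t)=(t-\xi_i)^2$. In the norm $|\cdot|_j$, these have orthonormal coordinates $(1,0,0)$ and $(D^2,2D,2)$, where $D=\xi_j-\xi_i$. Their angle is $\pi/2$ if $j=i$, and at most $3/|D|$ otherwise. Under the uniform distribution on $K_j$, the disagreement probability is this angle divided by $\pi$. By (15),
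$$\nu(\Delta(w_i,w^*))\le\frac Ck\ \text{ for every }i,\qquad\nu\Big(\bigcup_i\Delta(w_i,w^*)\Big)\ge\frac12.\tag{16}$$

**An $s$-concave density comparable to $\nu$ on cones.** Put
$$g_j=(2+2\log Q)\frac{\mathrm{vol}(K_1)}{\mathrm{vol}(K_j)},\qquad r_1=1,\qquad r_{j+1}=e^{g_j}r_j.$$
Then $\sum_jg_j\le e^{Ck}$, so the hypothesis on $\alpha$ gives $r_{k+1}^\alpha\le e$. Define the even convex function
$$V(x)=\max\big\{1,\ \max_{j\le k}(\|x\|_{K_j}-r_j)\big\},$$
and reset it to $+\infty$ where it exceeds $r_{k+1}$.

For $r\in[r_j,r_{j+1}]$ we have $\{V\le r\}\subseteq2rK_j$. For $r\in[r_j,r_{j+1}/Q]$ we also have $rK_j\subseteq\{V\le r\}$, and this range has logarithmic length at least $g_j/2$. Hence, for every cone $S$,
$$\int_SV^{-3-\alpha}=(3+\alpha)\int_1^\infty r^{-4-\alpha}\,\mathrm{vol}(S\cap\{V\le r\})\,dr\asymp\sum_jg_j\,\mathrm{vol}(S\cap K_j).$$
Here the range $r>r_{k+1}$ contributes only $O(\mathrm{vol}(S\cap K_k))$.

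The right side is proportional to $\nu(S)$. So the distribution $\mathcal D\in\mathcal C_3(\alpha)$ with density proportional to $V^{-3-\alpha}$ satisfies $\mathcal D(S)\asymp\nu(S)$ on all cones. By (16), its disagreement region at radius $\max\{\epsilon,C/k\}$ has mass at least $c$.

Finally, $\mathcal D$ has bounded support, so a linear map makes it isotropic. Adding dimensions cannot decrease the disagreement coefficient. ∎
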